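\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\vv}{\bm{v}}
\newcommand{\eps}{\varepsilon}
\newcommand{\M}{\mathcal{M}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Recovery guarantees for affinity propagation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that affinity propagation, with its usual parallel updates and zero initialization, converges with high probability to the globally optimal exemplars when $n$ points are drawn from each of $k$ disjoint unit balls and the damping factor satisfies $1-\lambda=o(n^{-1/2})$. If the balls carry translates of one density, which need not be symmetric, then any separation greater than $2$ suffices once the dissimilarity is a high enough power of the distance. This separation is optimal. Squared distances suffice for different densities at constant separation, and for Gaussian mixtures at a separation of optimal order. In the plane we perturb the preferences slightly. The scale $n^{-1/2}$ is a threshold: below it no wrong point is ever declared an exemplar, and above it all points are declared exemplars at once for a growing number of iterations.
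\end{abstract}

\section{Introduction}

Suppose a dataset is to be summarized by a few of its own members, called \textit{exemplars} or \textit{medoids}. Choosing them optimally is NP-hard. Nellore and Ward \cite{NW} showed that a linear programming (LP) relaxation makes the optimal choice when the points come from separated balls. They contrasted the LP with affinity propagation \cite{FD}, a widely used message-passing algorithm for the same task that came with no such guarantee. The theory of the LP has since been sharpened \cite{ABC,DM}. For affinity propagation we know of no proof that it converges, or that it finds the right clusters, in any standard random model of clustered points. \textbf{This paper proves that sufficiently damped affinity propagation converges to the exact global optimum for separated balls and for Gaussian mixtures.}

The difficulty is that the algorithm rewards whichever candidate is currently ahead. This feedback is what makes one exemplar emerge in each cluster, but it could also lock in a wrong one, and the best two candidates differ in cost by a vanishing fraction. We therefore follow the messages along their whole trajectory.

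\subsection{Setup and principal result}

Let $\x_1,\dots,\x_N\in\mathbb{R}^d$, and let $w_{ij}=\|\x_i-\x_j\|^q$ with $q\ge2$. Making $j$ an exemplar costs $u_j$. Affinity propagation is a heuristic for the integer program
\begin{equation}\label{IP}
\min_{\bm z}\ \sum_{i,j}w_{ij}z_{ij}+\sum_j u_jz_{jj}\quad\text{s.t.}\quad \sum_j z_{ij}=1,\quad z_{ij}\le z_{jj},\quad z_{ij}\in\{0,1\}.
\end{equation}
The LP relaxation replaces the last constraint by $z_{ij}\ge0$. In $k$-medoids clustering, the costs $u_j$ are replaced by the constraint $\sum_jz_{jj}\le k$.

Define the \textit{similarities} $s_{ij}=-w_{ij}$ for $i\ne j$ and the \textit{preferences} $s_{jj}=-u_j$. Take a damping factor $\lambda\in(0,1)$ and put $\eps=1-\lambda$. From $r_0=a_0=0$, the algorithm computes responsibilities and availabilities
\begin{align*}
r_t(i,j)&=\lambda r_{t-1}(i,j)+\eps\Big(s_{ij}-\max_{\ell\ne j}\{a_{t-1}(i,\ell)+s_{i\ell}\}\Big),\\
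a_t(i,j)&=\lambda a_{t-1}(i,j)+\eps\min\Big\{0,\ r_t(j,j)+\sum_{\ell\notin\{i,j\}}r_t(\ell,j)_+\Big\},\qquad i\ne j,\\
a_t(j,j)&=\lambda a_{t-1}(j,j)+\eps\sum_{\ell\ne j}r_t(\ell,j)_+ .
\end{align*}
It assigns $i$ to the $j$ that maximizes $r_t(i,j)+a_t(i,j)$. Following the usual implementations, we say that $j$ is \textit{declared an exemplar} at time $t$ if $r_t(j,j)+a_t(j,j)>0$.

Fix $k,d\ge2$ and centers $\bm c_1,\dots,\bm c_k$ at mutual distances at least $\Delta$. Draw a cluster of $n$ independent points around each center, so that $N=kn$. Call a density \textit{regular} if it vanishes outside a unit ball and lies between two positive constants inside it. We treat three models.
\begin{enumerate}
\item \textbf{Identical balls.} The clusters have translates of one regular density, and $2<\Delta\le4$. Fix any $q\ge q_0$, where $q_0$ depends only on $\Delta$ and the density, and let $U=((2+\Delta)/4)^q$.
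\item \textbf{Different balls.} Each cluster has its own regular density, and $\Delta=12$, $q=2$, $U=32$.
\item \textbf{Gaussians.} Cluster $\alpha$ has law $\mathcal N(\bm c_\alpha,\Sigma_\alpha/(2.25\log n))$ with fixed $0\prec\Sigma_\alpha\preceq I$, and again $\Delta=12$, $q=2$, $U=32$.
\end{enumerate}
Set $u_j=n(U-\zeta_j)$. For $d\ge3$ take $\zeta_j=0$, so that all preferences are equal. For $d=2$ take the $\zeta_j$ to be independent exponential variables of mean $n^{-2/3}$. The \textit{medoid} of a cluster $S$ is the $j\in S$ that minimizes $u_j+\sum_{i\in S}w_{ij}$. Write $M(i)$ for the medoid of the cluster from which $i$ was drawn, and $\M$ for the set of medoids.

\begin{theorem}\label{main}
In each of the three models, suppose that $\eps\sqrt n\to0$. With probability tending to one as $n\to\infty$, the following statements hold.
\begin{enumerate}
\item The messages converge as $t\to\infty$. For every $t\ge10/\eps$, the sum $r_t(i,j)+a_t(i,j)$ is positive if $j=M(i)$ and negative otherwise.
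\item No point outside $\M$ is declared an exemplar at any time.
\item The assignment $i\mapsto M(i)$ is the unique optimum of \eqref{IP} and of its LP relaxation. For $d\ge3$ it is also the unique optimum of $k$-medoids clustering and of its LP relaxation.
\end{enumerate}
\end{theorem}

\begin{remark}
Points in the overlap of two balls cannot be reliably attributed to either, so the bound $2$ in Model 1 cannot be lowered. In Model 3 the means are $18\sqrt{\log n}$ standard deviations apart. Exact recovery of spherical Gaussian clusters requires a separation of this order even when the means are known.
\end{remark}

\begin{remark}
Taking $\eps=1/(\sqrt n\log n)$ gives the optimum in $O(\sqrt n\log n)$ iterations. Statement 2 fails for every nonmedoid when $n^{-1/2}\ll\eps\ll1$. For fixed $\eps$, the customary stopping rule returns $N$ clusters. Both facts are proved in Proposition \ref{weak}.
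\end{remark}

\subsection{Relevant works}

Three bodies of work bear on Theorem \ref{main}.
\begin{itemize}
\item \textbf{Recovery of medoids by linear programming.} Nellore and Ward \cite{NW} proved recovery at separation $3.75$ for squared distances and a class of spherically symmetric distributions. For unsquared distances, Awasthi et al.\ \cite{ABC} stated a guarantee at every separation above $2$. Del Pia and Ma \cite{DM} gave a counterexample. Among other results, they proved recovery above $3.29$ for spherically symmetric distributions, and above $2$ for radially decreasing densities. These theorems concern the optimum of the LP and imply nothing about message passing. Our statement 3 uses the ``democratic'' dual certificate of \cite{NW}, in which the members of a cluster share the cost of their medoid equally. Our sufficient conditions for affinity propagation strengthen that certificate.

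\item \textbf{Analyses of affinity propagation.} Frey and Dueck \cite{FD} introduced damping to suppress oscillations. Sequential updates \cite{LSW} and adaptive damping \cite{Wang} were later studied experimentally. The closest work is the scaling analysis of Furtlehner, Sebag and Zhang \cite{FSZ}. They take it as a hypothesis, (H2) in their paper, that some preference makes the algorithm find the right number of clusters as $N\to\infty$. They also identify the exemplar with the sample point nearest the center of mass. For $d\ge3$, Theorem \ref{main} proves the first property in all three models and the second in the two that use squared distances. They also point out a coincidence of scales at $d=2$, which is our reason for perturbing the preferences there.

\item \textbf{Correctness of max-product.} Affinity propagation is a damped max-product algorithm on a dense graph with many cycles. Max-product is known to be correct for weighted matching \cite{BSS,SMW} and minimum-cost flow \cite{GSW} when the LP has a unique integral optimum. Those proofs use computation trees for the undamped iteration. Convergent algorithms for the dual LP have also been designed \cite{GJ} and applied to facility location \cite{LFA}, but their updates differ from the ones above. Our reading of messages as prices and contributions is borrowed from primal-dual methods for facility location \cite{JV}.
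\end{itemize}

\subsection{Organization}

Section \ref{det} gives deterministic conditions under which affinity propagation succeeds. Section \ref{rand} verifies them in the three models. Section \ref{damp} treats insufficient damping, and Section \ref{end} lists open questions. Two elementary lemmas are proved in an appendix.

\section{Recovery guarantees via message dynamics}\label{det}

Consider a sequence of instances indexed by $n$, with $k,d,q\ge2$ and $U\ge32$ fixed and all points in a fixed bounded set. The letters $C$ and $c$ denote positive constants independent of $n$. Error terms are uniform in points and times, and $n$ is always large. Write $w(\x,\y)=\|\x-\y\|^q$, with gradients taken in $\y$. For a point $j$ in a cluster $S$, define
\[
W(\y)=\frac1n\sum_{i\in S}w(\x_i,\y),\qquad V_j=W(\x_j)+\frac{u_j}n,\qquad e_j=V_j-V_{M(j)},
\]
\[
\Phi_T(j)=\frac1n\sum_{i=1}^N\big(T+w_{i,M(i)}-w_{ij}\big)_+ .
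\]
The certificate of \cite{NW} requires $\Phi_U(j)<U$ for nonmedoids. Call $j$ \textit{outer} if $\Phi_{U+5}(j)\le U-1$. Call it \textit{inner} if $w_{ij}\le U/8$ for all $i\in S$ and $w_{ij}\ge3U$ for all $i\notin S$. Call a nonmedoid $j$ \textit{central} if $e_j\le n^{-1/(4d)}$, and then put $h_j=e_j^{1/2-1/(6q)}$. Central points are the medoid's close rivals.

Conditions (A) and (B) below express separation. Conditions (C) and (D) say that the points are spaced like a random sample.
\begin{itemize}
\item[(A)] Every point is inner or outer. Medoids and central points are inner.
\item[(B)] Every medoid $m$ has $W(\x_m)\le1+o(1)$. For every $j$, we have $\Phi_0(j)\le1+o(1)$, and at most $(1+o(1))n$ indices $i$ have $w_{ij}<3U$.
\item[(C)] Every $j$ has $0\le\zeta_j\le n^{-1/2}$. Two other points of its cluster, its \textit{neighbors}, lie within distance $\rho_j$ of it, where $n^{-1/2}\le\rho_j=o(1)$. For noncentral nonmedoids, $\rho_j=o(e_j)$.
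\item[(D)] Every central $j$ satisfies
\[
e_j\ge n^{-0.68},\qquad \|\x_j-\x_{M(j)}\|+\|\nabla W(\x_j)\|\le h_j,\qquad \max_\ell\zeta_\ell\le h_j^2 .
\]
Every ball of radius $h_j^{1/q}$ contains $o(ne_j/h_j^2)$ points. There are $2d$ other points of the cluster within distance $h_j$ of $\x_j$, its \textit{guards}, such that for each unit vector $\vv$ some guard $\ell$ has $\langle\vv,\x_\ell-\x_j\rangle\le-ch_j$.
\end{itemize}
For central $j$, the bounds on $e_j$ give
\begin{equation}\label{scales}
e_j\le h_j^2,\qquad h_j^3=o(e_j),\qquad h_j+n^{-1/5}=o(\sqrt n\,e_j).
\end{equation}

\begin{proposition}\label{suff}
If (A)--(D) hold and $\eps\sqrt n\to0$, then statements 1--3 of Theorem \ref{main} hold for all large $n$. The claim about $k$-medoids holds whenever the $u_j$ are equal.
\end{proposition}

The proof follows three stages. Every candidate exemplar first raises its price, and prices overshoot to at least about $2U$. Prices then decay slowly, and candidates drop out, the worst ones first. A second rise separates the medoid from its remaining rivals. We begin by putting the updates in this language.

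\paragraph{Prices, offers and deficits.}
Put $\tau=\eps t$, $\eta=\eps\sqrt n$ and $g_t=1-\lambda^t$. For a sequence $X$, let $(KX)_t=\eps\sum_{t'=1}^t\lambda^{t-t'}X_{t'}$, and define $K^-X$ in the same way with $X_{t'-1}$ in place of $X_{t'}$. Both operators send the constant $1$ to $g$.

For $i\ne j$, call $b_t(i,j)=-a_t(i,j)\ge0$ a \textit{price} of $j$. The \textit{offer} of $j$ to $i$ is $o_t(i,j)=w_{ij}+b_t(i,j)$, and the self-offer is $o_t(j,j)=u_j-a_t(j,j)$. The \textit{lead}
\[
\gamma_t(i,j)=\min_{\ell\ne j}o_t(i,\ell)-\min_\ell o_t(i,\ell)\ge0
\]
is at most $(o_t(i,\ell)-o_t(i,j))_+$ for every $\ell\ne j$. With $A(i)=K^-\min_\ell o(i,\ell)$, the updates become
\begin{align}
r_t(i,j)&=A_t(i)+(K^-\gamma(i,j))_t+g_ts_{ij},\label{req}\\
b(i,j)&=K\big[D(i,j)_+\big],\qquad D_t(i,j)=-r_t(j,j)-\sum_{\ell\notin\{i,j\}}r_t(\ell,j)_+ .\label{beq}
\end{align}
Thus $b_t(i,j)\ge\lambda b_{t-1}(i,j)$, with equality unless the \textit{deficit} $D_t(i,j)$ is positive. Define
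\[
f_t(\y)=g_tU-\frac1n\sum_{i\notin\M}\big(A_t(i)-g_tw(\x_i,\y)\big)_+,\qquad
\beta_t(j)=\frac1n\sum_{i\notin\M\cup\{j\}}(K^-\gamma(i,j))_t .
\]
The function $f_t$ approximates the deficit per point in the absence of feedback, and $\beta_t(j)$ measures the feedback that $j$ receives.

Fix a cluster $S$ with medoid $m$, and let $S'=S\setminus\{m\}$. For a large constant $C_0$, put
\[
E_t=g_t\Big(V_m+\frac{C_0}n\Big)-\frac1n\sum_{i\in S'}A_t(i),\qquad F_t=E_t-\beta_t(m),\qquad
Q_t=\frac1n\sum_{i\in S'}\Big(\min_{\ell\ne m}o_t(i,\ell)-w_{im}\Big).
\]
Let $t_1=\lceil4/\eta\rceil$. Set $p_t=\max_{i\ne m}b_t(i,m)$ for $t\le t_1$, and $p_t=\lambda p_{t-1}+\eps n(F_t)_+$ for $t>t_1$. We will show that in every cluster and at every time
\begin{equation}\label{inv}
\max_{i\ne m}b_t(i,m)\le p_t\le5U/2,\qquad o_t(j,j)\ge3U\quad(j\in S').
\end{equation}
This holds at $t=0$. Let $t^*\le\infty$ be the first time it fails in some cluster. \textbf{Until we show that $t^*=\infty$, all estimates concern times $t\le t^*$.} The messages at such a time are computed from offers that obey \eqref{inv}.

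Before $t^*$, the best offer to a nonmedoid lies in $[0,21U/8]$. So an inner point has no lead at nonmedoids of other clusters, and these contribute nothing to $f_t$ at that point. Since $k\ge2$, the second best offer to a nonmedoid is at most $C$. Each medoid also has an offer of at most $C$ from another medoid, so it contributes at most $Cg_t$ to the sum in \eqref{beq} when $j\notin\M$. Substituting \eqref{req} in \eqref{beq} therefore gives
\begin{equation}\label{Df}
-\beta_t(j)-Cg_t/n\ \le\ D_t(i,j)/n-f_t(\x_j)+g_t\zeta_j\ \le\ Cg_t/n,
\end{equation}
where the lower bound is claimed only for $j\notin\M$. Keeping only the terms $\ell\in S'$ in \eqref{beq} and dropping their positive parts gives, for $C_0$ large enough,
\begin{equation}\label{Dup}
D_t(i,j)\le n(E_t+g_te_j)\quad(j\in S),\qquad D_t(i,m)\le nF_t .
\end{equation}
In particular, the first inequality of \eqref{inv} holds at $t^*$ too. If $j\in S'$ is inner and $A_t(i)\ge g_tU/8$ for all $i\in S'$, then no term of $f_t(\x_j)$ from $S'$ is truncated, and \eqref{Df} gives
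\begin{equation}\label{Dlow}
D_t(i,j)\ge nG_t(j)-C,\qquad G_t(j)=E_t+g_te_j-\beta_t(j).
\end{equation}
Finally, the definitions and the bound $o_t(i,m)\le w_{im}+p_t$ give
\begin{align}
F_t&=\lambda F_{t-1}+\eps(U-Q_{t-1}+o(1)),\label{Frec}\\
E_t&\ge\lambda E_{t-1}+\eps(U-p_{t-1}-o(1)),\qquad |E_t-E_{t-1}|\le C\eps.\label{Erec}
\end{align}
The first inequality of \eqref{Erec} also holds for $G(j)$ when $j\in S'$ is inner. For $i\in S'$ and $j\notin\{i,m\}$, the same bound on $o_t(i,m)$ gives
\begin{equation}\label{crude}
r_t(i,j)\le(K^-p)_t+g_t(w_{im}-w_{ij}).
\end{equation}

\paragraph{The first rise.}
While a deficit is positive, the deficit and the price move like a harmonic oscillator. The following comparison is proved in the appendix.

\begin{lemma}\label{osc}
Let $0\le P_0\le0.9U$ and $T\le5/\eta$. Suppose that for $1\le t\le T$,
\[
X_t=\lambda X_{t-1}+\eta Z_t,\qquad P_t=\lambda P_{t-1}+\eta(X_t)_+,\qquad|Z_t|\le C.
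\]
\begin{enumerate}
\item If $X_0=o(1)$ and $Z_t\ge U-P_{t-1}-o(1)$, then $P_t\ge U-(U-P_0)\cos(\min\{\eta t,\pi\})-o(1)$.
\item If $X_0\le0$ and $Z_t\le U-P_{t-1}+o(1)$, then $(X_t)_+^2+(U-P_t)^2\le(U-P_0)^2+o(1)$.
\end{enumerate}
\end{lemma}

Put $\varphi_t=U-U\cos(\min\{\eta t,\pi\})$.

\begin{lemma}\label{rise}
For $t\le t_1$, $i\ne j$ and $i'\ne j'$,
\begin{equation}\label{lip}
b_t(i',j')-b_t(i,j)\le C\big(\|\x_{j'}-\x_j\|+\zeta_j+1/n\big)+n(K\beta(j))_t .
\end{equation}
Moreover, $\gamma_t(i,j)+n(K\beta(j))_t\le C\rho_j$, $\ b_t(i,j)\ge\varphi_t-o(1)$, and $p_t\le\varphi_t+5.5$.
\end{lemma}

\begin{proof}
In this stage $g_t\le Cn^{-1/2}$ and $n(Kg)_t\le C$. Since $D_t(i,j)\le g_tu_j$, all prices are at most $C$. Hence $r_t(i,j)\le Cg_t$ for all $i\ne j$, and all self-offers are at least $u_j-C$. Both bounds in \eqref{Df} therefore hold for every $j$. As $f_t$ is $Cg_t$-Lipschitz, \eqref{lip} follows.

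Let $\Gamma_t$ be the maximum of $\gamma_{t'}(i,j)$ over $i\ne j$ and $t'\le t$. Then $\beta_t(j)\le kg_t\Gamma_{t-1}$. Apply \eqref{lip} with $i'=i$ and a neighbor $j'\ne i$ of $j$. This gives $\Gamma_t\le C\rho_j+C\eta\sum_{t'<t}\Gamma_{t'}$. Gronwall's inequality yields $\Gamma_t\le C\rho_j$, and so $n(K\beta(j))_t\le C\rho_j$.

Next let $X_t=n^{-1/2}\big(-r_t(j,j)-\sum_{\ell\ne j}r_t(\ell,j)_+\big)$ and $P_0=0$, and define $P_t$ and $Z_t$ by the recursions of Lemma \ref{osc}. Then $P_t\le b_t(i,j)\le P_t+C/n$. We have $r_t(\ell,j)=\lambda r_{t-1}(\ell,j)+\eps v_\ell$, where $|v_\ell|\le C$ and
\[
v_\ell\le b_{t-1}(\ell,j)+\gamma_{t-1}(\ell,j)\le P_{t-1}+o(1).
\]
Also $v_\ell<0$ if $\ell\notin\M$ and $w_{\ell j}\ge3U$. By (B), $Z_t\ge U-P_{t-1}-o(1)$, and Lemma \ref{osc} gives the lower bound on prices.

It follows that $A_t(i)\ge(K^-\varphi)_t-o(g_t)$. Put $\sigma=\eta t$. Since $V_m\le U+1+o(1)$, we obtain
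\[
\sqrt n\,E_t\le o(1)+\begin{cases}U\sin\sigma+\sigma,&\sigma\le\pi,\\ \pi-(U-1)(\sigma-\pi),&\sigma>\pi.\end{cases}
\]
Use \eqref{Dup} and sum the positive parts to get $p_t\le\varphi_t+\frac{\pi^2}2+\frac{\pi^2}{2(U-1)}+o(1)\le\varphi_t+5.5$.
\end{proof}

\paragraph{The descent.}
Let $\theta(\tau)=\tau/(e^\tau-1)$. Prices fall by at most a factor $\lambda$ per step, so by Lemma \ref{rise} every offer to a nonmedoid $i$ at a time $t<t^*$ is at least $(\varphi_t-o(1))\lambda^t$. Summing gives
\begin{equation}\label{Alow}
A_t(i)\ge g_t\Big(\Big(2-\frac\pi{\tau\sqrt n}\Big)\theta(\tau)U-o(1)\Big)\qquad(t\ge t_1,\ \tau\le4).
\end{equation}
Now $2-\pi/4>1.2$, $2\theta(1)>1.163$ and $2\theta(4)>0.14$. Hence $A_t(i)\ge g_tU/8$ in this range, and \eqref{Dlow} applies throughout it. For $\tau\le1$ we get $A_t(i)\ge1.16g_tU$ by treating $\tau\le n^{-1/4}$ and $\tau>n^{-1/4}$ separately. Every inner $j\in S$ has $V_j\le9U/8$, so
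\begin{equation}\label{early}
E_t+g_te_j\le-0.03g_tU\qquad(t\ge t_1,\ \tau\le1).
\end{equation}

Let $t_2$ be the first $t>t_1$ with $E_t>0$, and let $\tau_2=\eps t_2$. By \eqref{early}, $\tau_2>1$. For $t_1\le t<t_2$ we have $p_t=\lambda^{t-t_1}p_{t_1}$. Hence $p_t\le(2U+6)\lambda^t$ for all $t<t_2$, and
\begin{equation}\label{Kp}
(K^-p)_t\le g_t\big((2U+6)\theta(\tau)+o(1)\big)\qquad(t\le t_2).
\end{equation}
By \eqref{Erec}, $E_t\ge g_tU-(K^-p)_t-o(1)$. Since $(2U+6)\theta(1.5)<0.95U$, it follows that $\tau_2\le1.5$. Therefore $p_-=p_{t_2-1}$ satisfies
\begin{equation}\label{pminus}
0.445U\le p_-\le0.81U .
\end{equation}
Similarly $p_t\le0.81U$ for $1/\eps\le t<t_2$. At these times \eqref{Erec} gives
\begin{equation}\label{trans}
E_{t+1}\ge E_t+\eps U/6,\qquad G_{t+1}(j)\ge\lambda G_t(j)+\eps U/6\quad(j\in S'\text{ inner}).
\end{equation}

The next lemma says that by the end of the descent, distant rivals have priced themselves out and close rivals have gained almost nothing from feedback.

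\begin{lemma}\label{descent}
Suppose $t_2\le t^*$. At time $t=t_2-1$ the following hold.
\begin{enumerate}
\item All prices of outer points, and all prices of noncentral points of $S'$, are at least $\sqrt n$.
\item Every central $j\in S'$ has $\beta_t(j)=o(e_j)$ and $b_t(i,j)\ge p_t-Ch_j$ for all $i\ne j$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textit{Outer points.} Let $\hat t$ be the smallest of the $k$ times $t_2$. In the cluster that attains it, $E_{\hat t}>0$ and \eqref{Alow} give $2U\theta(\eps\hat t)\le U+1+o(1)$. Since $6\theta(1)<3.5$, \eqref{Kp} shows that $(K^-p)_t\le g_t(U+5)$ in every cluster during the last $c/\eps$ steps before $\hat t$. During these steps \eqref{crude} gives, for outer $j$,
\[
D_t(i,j)\ge ng_t\big(U-\Phi_{U+5}(j)-o(1)\big)\ge cn .
\]
So the prices of $j$ are at least $cn$ at time $\hat t-1$, and also at time $t_2-1$.

\textit{Noncentral inner points $j\in S'$.} The neighbors $j'$ of $j$ have $e_{j'}\le e_j+C_1\rho_j$ for some constant $C_1$. Let $\bar t$ be the first $t\ge t_1$ with $E_t+g_t(e_j+C_1\rho_j)>0$. By \eqref{early}, $\eps\bar t>1$. By the Lipschitz bound in \eqref{Erec}, $\eps(t_2-\bar t)\ge ce_j$.

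By \eqref{Dup}, the neighbors have no positive deficit for $t_1\le t<\bar t$. So the bound $b_t(i,j')-b_t(i,j)\le C\rho_j$ from Lemma \ref{rise} persists, and the leads of $j$ stay below $C\rho_j$. Hence $G_{\bar t}(j)\ge-C\rho_j=-o(e_j)$. By \eqref{trans}, $G_t(j)\ge ce_j$ on the second half of the interval $[\bar t,t_2)$. By \eqref{Dlow}, the prices of $j$ at time $t_2-1$ are at least $cne_j^2\ge\sqrt n$.

\textit{Central points $j\in S'$.} Write $h=h_j$. By (D) and Taylor's theorem, every guard $\ell$ has $e_\ell\le Ch^2$. By \eqref{Dup}, \eqref{early} and \eqref{trans}, the guards have no positive deficit for $t_1\le t\le\bar t$, where now $\bar t=t_2-1-\lceil Ch^2/\eps\rceil$. We show by induction that $\beta_t(j)=o(g_te_j)$ for $t\le\bar t+1$. As induction hypothesis we use only the weaker bound $\beta(j)\le gh^2$ up to time $t$, so no constant grows along the induction.

First let $t\le t_1$. Let $I$ be the set of $i\notin\M$ with $A_t(i)>g_tw_{ij}$, and put $\vv_t=n^{-1}\sum_{i\in I}\nabla w(\x_i,\x_j)$. Keeping only the terms $i\in I$ in $f_t$ and expanding $w$ gives
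\[
f_t(\x_\ell)\le f_t(\x_j)+g_t\langle\vv_t,\x_\ell-\x_j\rangle+Cg_th^2 .
\]
If $f_t(\x_j)>g_tU/2$, the right side is positive, and \eqref{Df} gives
\begin{equation}\label{semi}
D_t(i,\ell)_+-D_t(i,j)_+\le ng_t\big(\langle\vv_t,\x_\ell-\x_j\rangle+Ch^2\big).
\end{equation}
Suppose instead that $f_t(\x_j)\le g_tU/2$. For $i\in S'$, Lemma \ref{rise} gives
\[
(K^-\varphi)_t-o(g_t)\le A_t(i)\le(K^-\varphi)_t+g_t(w_{ij}+6).
\]
The upper bound forces $(K^-\varphi)_t\ge g_t(U/2-6)$. The lower bound then gives $A_t(i)>g_tU/8$, so $I=S'$. Hence $\vv_t=\nabla W(\x_j)+O(1/n)=O(h)$, and \eqref{semi} holds with $\vv_t$ replaced by zero.

Apply $K$ to these inequalities. We obtain a vector $\bar\vv_t$, independent of $i$ and $\ell$, such that
\[
b_t(i,\ell)-b_t(i,j)\le\langle\bar\vv_t,\x_\ell-\x_j\rangle+Ch^2 .
\]
This remains true for $t_1<t\le\bar t$ with $\bar\vv_t=\lambda^{t-t_1}\bar\vv_{t_1}$, because the prices of the guards only decay. For any $i\ne j$ that is not a guard, choosing the best guard gives
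\[
\gamma_t(i,j)\le\big(Ch^2-ch\|\nabla w(\x_i,\x_j)+\bar\vv_t\|\big)_+ .
\]
For $q\ge2$ we have the standard bound $\|\nabla w(\x,\y)-\nabla w(\x',\y)\|\ge c\|\x-\x'\|^{q-1}$. So the points at which this lead is positive lie in a set of diameter $Ch^{1/(q-1)}\le h^{1/q}$. By (D) there are $o(ne_j/h^2)$ of them. The guards contribute $O(1)$ to the sum of leads. Thus $\beta_{t+1}(j)=o(g_{t+1}e_j)$, completing the induction.

Now \eqref{lip} with $j'=m$ gives $b_t(i,j)\ge p_t-Ch$ at $t=t_1$. This persists for $t<t_2$, since $p$ only decays, and it implies $\gamma_t(i,j)\le Ch$ for $i\notin\M\cup\{j\}$. The steps after $\bar t$ therefore add at most $Ch(h^2+\eps)$ to $\beta(j)$. This is $o(e_j)$ by \eqref{scales}.
\end{proof}

\paragraph{The second rise.}
Let $t_3=t_2-1+\lfloor5/\eta\rfloor$. During the short interval $[t_2,t_3]$, an excess cost $e_j$ is converted into an excess price of order $\sqrt n\,e_j$. By \eqref{scales}, this outweighs any advantage that $j$ has from being closer to a given point.

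\begin{lemma}\label{second}
For $\tau\le4$, we have $F_t\le0$ when $t\ge t_3$, and
\begin{equation}\label{pbound}
p_t\le2.2U\lambda^t+1.12U\lambda^{t-t_2}\mathbf 1\{t\ge t_2\}.
\end{equation}
\end{lemma}

\begin{proof}
We already know \eqref{pbound} for $t<t_2$. Define $\Pi_{t_2-1}=p_-$ and $\Pi_t=\lambda\Pi_{t-1}+\eps n(E_t)_+$. Since $E\ge F$, we have $\Pi\ge p$. By \eqref{Erec}, statement 1 of Lemma \ref{osc} applies to $(\sqrt nE,\Pi)$ started at $t_2-1$. It gives
\begin{equation}\label{Pi}
\Pi_t\ge2U-p_--o(1)\qquad(t_2+\pi/\eta\le t\le t_3).
\end{equation}
On $[t_2,t_3]$ the sequence $\Pi$ gains at least $c$ in total and at most $C\eta$ per step. So $E_t>0$ for at least $c/\eta$ of these steps. Hence $H_t=\eps\sum_{t'=t_2}^t\lambda^{t-t'}\mathbf 1\{E_{t'}>0\}$ is at least $cn^{-1/2}$ for $t\ge t_3$ and $\tau\le4$.

We claim that for central $j\in S'$ and $t\ge t_2-1$,
\begin{equation}\label{rival}
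b_t(i,j)\ge\Pi_t-Ch_j+\tfrac12ne_jH_t .
\end{equation}
Lemma \ref{descent} starts an induction. Suppose \eqref{rival} holds before time $t$. Comparing the offers of $j$ and $m$, we see that the leads of $j$ at other nonmedoids have been at most $Ch_j$ on $[t_2-1,t_3)$. By \eqref{scales}, they have been zero from $t_3$ on. Therefore $\beta_t(j)\le o(e_j)+Ch_jn^{-1/2}=o(e_j)$. As $g_t>0.6$, \eqref{Dlow} gives $D_t(i,j)\ge n(E_t+e_j/2)$, and \eqref{rival} follows at time $t$.

Consider the offers to a point $i\in S'$. Its self-offer and the offers of inner points of other clusters are at least $3U$. By Lemma \ref{descent}, so are the offers of outer points and of noncentral points of $S'$, as long as $\tau\le4$. With \eqref{rival} and \eqref{scales}, this shows for $t_2-1\le t<t^*$ that
\begin{equation}\label{Q}
Q_t\ge\min\{\Pi_t,2.8U\}-o(1),\qquad\text{and}\qquad\gamma_t(i,m)\ge n^{-1/5}\ \text{ if }t\ge t_3 .
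\end{equation}
In particular $Q_t\ge p_t-o(1)$. By \eqref{Frec}, statement 2 of Lemma \ref{osc} applies to $(\sqrt nF,p)$. On $[t_2,t_3]$ it gives
\[
p_t\le p_-+2(U-p_-)+o(1),\qquad \sqrt nF_t\le U-p_-+o(1).
\]
The first inequality and \eqref{pminus} prove \eqref{pbound} up to $t_3$. After time $t_2+\pi/\eta$, equations \eqref{Frec}, \eqref{Pi} and \eqref{Q} show that $\sqrt nF$ falls by at least $\eta(U-p_--o(1))$ per step while positive, and cannot become positive again. Since $5-\pi>1$, we get $F_{t_3}\le0$.

It remains to show that $F$ stays nonpositive, for then $p$ only decays. During the next $0.1/\eps$ steps, $\Pi_t\ge1.19e^{-0.1}U-o(1)>1.07U$, so \eqref{Frec} and \eqref{Q} suffice. Suppose that $F_{t-1}\le0<F_t$ at a later time. By \eqref{Q}, $E_t>\beta_t(m)\ge cn^{-1/5}$. By the Lipschitz bound in \eqref{Erec}, $E$ exceeded $cn^{-1/5}$, with a smaller $c$, during the preceding $cn^{-1/5}/\eps$ steps. Hence $\Pi_{t-1}\ge cn^{3/5}$ and $Q_{t-1}>2U$. Then \eqref{Frec} gives $F_t<0$, a contradiction.
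\end{proof}

We need one numerical inequality, also proved in the appendix.

\begin{lemma}\label{calc}
Let $\psi(\tau)=\frac12\tau_+^2e^{-\tau}$. If $\tau\ge0$ and $\tau_2\ge1$, then $2.2\psi(\tau)+1.12\psi(\tau-\tau_2)\le0.95(1-e^{-\tau})$.
\end{lemma}

\begin{proof}[Proof of Proposition \ref{suff}]
Write $p^{(i)}$ for the sequence $p$ of the cluster containing $i$. For $j\notin\M$, \eqref{crude} and (B) give
\begin{equation}\label{total}
\sum_{i\ne j}r_t(i,j)_+\le\sum_{i:\,w_{ij}<3U}(K^-p^{(i)})_t+(1+o(1))ng_t ,
\end{equation}
and the sum on the right has at most $(1+o(1))n$ terms.

Suppose \eqref{pbound} holds in all clusters before a time $t$ with $\tau\ge3$. Then
\[
(K^-p)_t\le\big(2.2\cdot3e^{-3}+1.12\cdot1.5e^{-1.5}+o(1)\big)U\le0.71U .
\]
Since $g_t\ge0.95$, \eqref{total} gives $D_t(i,j)\ge nU/5$ for every $j\notin\M$. So from time $\lfloor4/\eps\rfloor$ on, all prices of nonmedoids are at least $nU/10$. Then $Q_t>2U$, so $F_{t+1}\le0$ and $p$ continues to decay. By induction, \eqref{pbound} holds for all $t\le t^*$.

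The operator $KK^-$ sends the sequence $\lambda^t$ to $\frac12\eps^2t(t+1)\lambda^{t-1}\le\psi(\tau)+o(g_t)$. Apply $K$ to \eqref{total} and use \eqref{pbound} and Lemma \ref{calc}. For $j\notin\M$ we obtain
\[
a_t(j,j)\le(1+o(1))\,ng_t(0.95U+1)\le0.99\,ng_tU .
\]
Thus $o_t(j,j)\ge nU/200$. Also $p_t\le5U/2$ by \eqref{pbound} and $\tau_2>1$. So \eqref{inv} cannot fail at $t^*$, and $t^*=\infty$. Since $r_t(j,j)\le g_t(C-u_j)$, we have $r_t(j,j)+a_t(j,j)<0$ for all $t\ge1$. This is statement 2.

Now let $i\in S'$. For $\tau\ge4$, all offers to $i$ except that of $m$ are at least $3U$. Hence $r_t(i,m)\ge2.4U>p_t$ for $\tau\ge6$. For another medoid $j$, \eqref{crude} gives $r_t(i,j)<0$. For a nonmedoid $j\ne i$, we have $r_t(i,j)\le C$ and $a_t(i,j)\le-nU/10$. So the signs at $i$ are as claimed. For $\tau\ge8$ it follows that $a_t(m,m)\ge2nU>-r_t(m,m)$ and $o_t(m,m)\le-nU$. As $o_t(m,m)\le nU$ at all times, $r_t(m,j)<0$ for $j\ne m$ and $\tau\ge10$. So the signs at $m$ are as claimed too.

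The prices of medoids tend to zero, and the two best offers to a nonmedoid $i$ eventually come from medoids. Hence each $r_t(i,j)$ with $i\notin\M$ converges. Since $r_t(m,j)_+$ eventually vanishes for $j\ne m$, all availabilities converge, and then so do the remaining responsibilities. This proves statement 1.

For statement 3, put $\pi_i=w_{i,M(i)}+u_{M(i)}/n$, as in \cite{NW}. The assignment $M$ costs $\sum_i\pi_i$. Every feasible point of the relaxation of \eqref{IP} costs at least
\[
\sum_i\pi_i+\sum_jz_{jj}\Big(u_j-\sum_i(\pi_i-w_{ij})_+\Big)+\sum_{i,j}z_{ij}(w_{ij}-\pi_i)_+ .
\]
The large bracket is zero for medoids, equals $ne_j>0$ for other inner points, and is positive for outer points. The last sum is positive if some point is partly assigned to another cluster's medoid. So $M$ is the unique optimum. If all $u_j$ equal $u$, then $\sum_jz_{jj}\le k$ implies $\sum_ju_jz_{jj}\le ku$, and the claim about $k$-medoids follows.
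\end{proof}

\section{A recovery guarantee for separated balls and Gaussians}\label{rand}

We now verify (A)--(D). All assertions about samples in this section hold with probability tending to one. The letter $L$ denotes a power of $\log n$ that may change from line to line. Put $\nu=n^{-2/\max\{d,3\}}$.

In Model 3, write a sample point as $\bm c_\alpha+\Sigma_\alpha^{1/2}\bm\xi/(1.5\sqrt{\log n})$ with $\bm\xi$ standard normal. All samples have $\|\bm\xi\|\le\sqrt{2\log n}+1$. So in every model each cluster lies in the unit ball about its center.

Fix a cluster with law $\mu$. Let $\y_*$ minimize $\overline W(\y)=\int w(\x,\y)\,d\mu(\x)$. It is a weighted mean of $\mu$, so it lies in the open ball. Comparison with the center gives $\overline W(\y_*)\le1$. On the ball, the Hessian of $\overline W$ lies between $cI$ and $CI$. The density of $\mu$ is at most $L$, and it is at least $c$ within distance $1/\log n$ of $\y_*$.

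\begin{lemma}\label{gap}
Every $j$ in the cluster has $\zeta_j\le L\nu$ and $\|\x_j-\y_*\|^2\le Ce_j+L\nu$. Every nonmedoid has $e_j\ge\nu/L$.
\end{lemma}

\begin{proof}
The bound on $\zeta_j$ is a union bound. On the ball, $\|\nabla W-\nabla\overline W\|\le n^{-1/2}\log n$. This follows from Hoeffding's inequality and a net in Models 1 and 2, and it is a bound on the sample mean in Model 3. Put $Y_j=\overline W(\x_j)-\overline W(\y_*)$, which is comparable to $\|\x_j-\y_*\|^2$. Then
\begin{equation}\label{VY}
V_j=U+W(\y_*)-\zeta_j+Y_j+O\big(\sqrt{Y_j/n}\,\log n\big).
\end{equation}
Some sample has $Y_j\le y_0=n^{-2/d}\log n$, so $V_m\le U+W(\y_*)+L\nu$. The error in \eqref{VY} is at most $Y_j/2+L/n$. Hence $Y_j\le2e_j+L\nu$.

Let $d\ge3$, and let $v(y)\le Cy^{d/2}$ be the volume of the set $\{\overline W\le\overline W(\y_*)+y\}$ for small $y$. Convexity gives $v(y)\ge(y/(y+\delta))^dv(y+\delta)$. Therefore $v(y+\delta)-v(y)\le C\delta y_0^{d/2-1}$ for $y,\delta\le y_0$. The expected number of pairs $j\ne\ell$ with $Y_j\le y_0$ and $0\le Y_\ell-Y_j\le\delta$ is thus at most $Ln^2y_0^{d-1}\delta$. This tends to zero when $\delta$ is $\nu$ divided by a large power of $\log n$. So if $j$ minimizes $Y$, every other $\ell$ has $Y_\ell-Y_j\ge(\nu+Y_\ell)/L$. Since $\nu\ge n^{-2/3}$, the errors in \eqref{VY} at $j$ and $\ell$ are $o(Y_\ell-Y_j)$. Hence $j$ is the medoid and $e_\ell\ge\nu/L$.

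For $d=2$ we use the exponential-shift argument of \cite{MPX}. Condition on the points, on all $\zeta_\ell$ with $\ell\ne j$, and on the event that $j$ is the medoid. By memorylessness, $j$ wins by at least $\nu/\log n$ with probability at least $e^{-1/\log n}$. Average over the conditioning.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
\textit{Condition (D).} Let $j$ be central. Lemma \ref{gap} gives $e_j\ge n^{-0.68}$. Since $h_j^2\ge n^{1/(12qd)}e_j$, it also gives $L(e_j+\nu)=o(h_j^2)$. So $\x_j$ and $\x_m$ are within $o(h_j)$ of $\y_*$, and $\|\nabla W(\x_j)\|=o(h_j)$ and $\max_\ell\zeta_\ell=o(h_j^2)$.

By the Vapnik--Chervonenkis inequality, every ball of radius $h_j^{1/q}$ contains at most $n(Lh_j^{1/q}+n^{-1/3})$ points. This is $o(ne_j^{1/(3q)})=o(ne_j/h_j^2)$. Every ball of radius $n^{-1/d}\log n=o(h_j)$ within distance $1/\log n$ of $\y_*$ contains a sample. Move $\x_j$ by $\pm h_j/2$ along each coordinate axis, and choose a guard within $h_j/(4\sqrt d)$ of each of these $2d$ locations. The guard condition then holds with $c=1/(4\sqrt d)$.

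\textit{Condition (C).} In Models 1 and 2, a covering argument allows $\rho_j=n^{-1/d}\log n$. In Model 3, it allows $\rho_j=n^{-1/(2d)}\log n$ when $\|\bm\xi\|\le\sqrt{\log n}$, because the normal density there is at least $cn^{-1/2}$. Both values are $o(n^{-1/(4d)})$. The remaining Gaussian points have $e_j\ge c$. Cover the set $\{\|\bm\xi\|\le\sqrt{2\log n}-3\}$ by $L$ unit balls centered in it. Each has probability at least $cn^{-1}e^{2\sqrt{2\log n}}$, so each contains three samples. For the remaining points we may therefore take $\rho_j=C/\sqrt{\log n}$.

\textit{Conditions (A) and (B).} Since $\x_m-\y_*\to0$, we have $W(\x_m)\le1+o(1)$. In Models 2 and 3, $w_{ij}\le4=U/8$ within clusters and $w_{ij}\ge100>3U$ between them. So all points are inner, $\Phi_0(j)\le W(\x_{M(j)})$, and both conditions hold.

In Model 1, put $R=(2+\Delta)/4\in(1,\Delta/2)$ and $\delta=(R-1)/3$. Place the center of the cluster at the origin. Let $\kappa>0$ be the least $\mu$-measure of a ball of radius $\delta$ centered in the closed unit ball. Choose $q_0\ge2$ so that for $q\ge q_0$ and $U=R^q$,
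\[
U\ge32,\qquad8(1+2\delta)^q\le U,\qquad3U\le(\Delta/2)^q,\qquad\kappa(1+\delta)^q\ge8 .
\]
Every sample within $2\delta$ of the origin is inner, since $\Delta-1-2\delta>\Delta/2$.

For $\x$ and $\y$ in the unit ball, let $\hat w(\x,\y)=\min_\alpha w(\x+\bm c_\alpha,\y)$. If $\|\y\|\ge2\delta$, the unit ball contains a point $\x_0$ at distance $1+2\delta$ from $\y$. Each $\x$ within $\delta$ of $\x_0$ has $1+\delta\le\|\x-\y\|\le R$, and its other translates are at least $\Delta-R>R$ from $\y$. Thus
\begin{equation}\label{eight}
\int\min\{U,\hat w(\x,\y)\}\,d\mu(\x)\ge8\qquad(\|\y\|\ge2\delta).
\end{equation}
As $\overline W(\y_*)\le1$, this forces $\|\y_*\|<2\delta$. So medoids and central points are inner.

The $k$ points $\x+\bm c_\alpha$ are $\Delta$-separated, so at most one of them has $w(\x+\bm c_\alpha,\y)<3U$. Integrating over $\x$ shows that the expected number of samples with $w(\x_i,\y)<3U$ is at most $n$. For $0\le T\le U+5$ we have $T+w(\x,\y_*)<3U$, so the same observation gives
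\[
\sum_\alpha\int\big(T+w(\x,\y_*)-w(\x+\bm c_\alpha,\y)\big)_+d\mu(\x)\le1+T-\int\min\{T,\hat w(\x,\y)\}\,d\mu(\x).
\]
The right side is $1$ for $T=0$. By \eqref{eight}, it is at most $U-2$ for $T=U+5$ and $\|\y\|\ge2\delta$. The uniform law of large numbers, for balls and for this Lipschitz family of functions, transfers these bounds to the sample. So (B) holds and every point that is not inner is outer. Proposition \ref{suff} now applies.
\end{proof}

\section{Insufficient damping}\label{damp}

The first iteration already sets the prices to about $\eps^2nU$. If this is large, the overshoot is no longer bounded.

\begin{proposition}\label{weak}
In each of the three models, the following hold with probability tending to one.
\begin{enumerate}
\item If $\eps\in(0,1)$ is fixed, all $N$ points are declared exemplars at every time $2\le t\le c\log n$.
\item If $\eps\to0$ and $\eps\sqrt n\to\infty$, all $N$ points are declared exemplars whenever $1/8\le\eps t\le1/4$.
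\end{enumerate}
\end{proposition}

\begin{proof}
By (C), $r_1(i,j)_+=o(\eps)$ for $i\ne j$, and $r_1(j,j)=-(1+o(1))\eps nU$. So every price at time $1$ is $(1+o(1))B$, where $B=\eps^2nU\to\infty$. Hence $r_2(i,j)=(1+o(1))\eps B$ for $i\ne j$, and $a_2(j,j)=(1+o(1))\eps^2NB$. At all times, $a_t(j,j)\ge\lambda a_{t-1}(j,j)$ and $r_t(j,j)\ge-g_tnU$. Statement 1 follows, because there $a_2(j,j)\ge cn^2$.

For statement 2, let $t_0$ be the first time at which some $a_t(j,j)$ reaches $nU/2$. Before $t_0$, all self-offers exceed $nU/3>2B$. Induction over $2\le t\le\min\{t_0,1/(8\eps)\}$ gives, for all $i\ne j$,
\[
r_t(i,j)=(1+o(1))\,\eps(t-1)\lambda^{t-2}B,\qquad D_t(i,j)<0,\qquad b_t(i,j)=\lambda^{t-1}b_1(i,j).
\]
Indeed, the third relation at earlier times gives the first. The first gives the second, since $-r_t(j,j)\le\eps tnU$, and the second gives the third. So the numbers $a_t(j,j)$ agree up to a factor $1+o(1)$ and have order $nB(\eps t)^2$. It follows that $\eps t_0\to0$ and that $a_{t_0}(j,j)\ge(1/2-o(1))nU$ for every $j$. For $t_0\le t\le1/(4\eps)$ we conclude that $a_t(j,j)\ge0.38nU>g_tnU$.
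\end{proof}

\begin{remark}
Implementations commonly stop once a nonempty set of declared exemplars has been unchanged for a fixed number of iterations. With fixed damping and large $n$, this rule returns $N$ singleton clusters, although the LP recovers the true clusters on the same data. Proposition \ref{weak} does not say what happens if the iteration is continued.
\end{remark}

\section{Concluding remarks}\label{end}

With enough damping, affinity propagation finds the same optimal exemplars as the LP, down to the separation at which the balls touch. Our guarantees are asymptotic, the preference is tuned to the model, and we have not tried to optimize the constants. The following questions remain open.
\begin{itemize}
\item What is the least separation at which squared distances succeed? The overshoot in the first rise suggests that it may be larger than for the LP.
\item Does the algorithm converge in the plane with equal preferences? There the price difference created by the second rise has the same order as the distance between the best two candidates.
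\item With fixed damping and no early stopping, does the algorithm eventually find the right clusters?
\end{itemize}

\section*{Appendix: proofs of Lemmas \ref{osc} and \ref{calc}}

\begin{proof}[Proof of Lemma \ref{osc}]
Suppose a conclusion fails by a fixed amount along a subsequence. Interpolate the sequences linearly in $\sigma=\eta t$. The functions $P$ and $X_+$ are uniformly bounded and Lipschitz, and in case 1 so is $X$. Pass to a further subsequence along which $\eta T$ converges and these functions converge uniformly. Since $1-\lambda=o(\eta)$, the limits satisfy $P'=X_+$. It suffices to prove the conclusions for the limits, without error terms. Put $R_0=U-P(0)>0$.

In case 2, $X_+(0)=0$, and $X_+'\le U-P$ almost everywhere on $\{X_+>0\}$. Hence $X_+^2+(U-P)^2$ is nonincreasing, as required.

In case 1, $X(0)=0$ and $X'\ge U-P$ almost everywhere. So $X$ is positive just after time zero. While it is positive, $X^2+(U-P)^2$ is nondecreasing, and hence at least $R_0^2$. Thus $X$ cannot return to zero before $P$ reaches $U+R_0$. Until then $P'\ge\sqrt{R_0^2-(U-P)^2}$, so $\arccos((U-P)/R_0)$ grows at rate at least one. As $P$ is nondecreasing, $P(\sigma)\ge U-R_0\cos(\min\{\sigma,\pi\})$.
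\end{proof}

\begin{proof}[Proof of Lemma \ref{calc}]
The function $\psi$ is nondecreasing up to $2$ and decreasing afterwards. For $\tau\ge3$, the left side is at most $2.2\psi(3)+1.12\psi(2)<0.8$, and the right side exceeds $0.9$. For $\tau\le3$, we have $\psi(\tau-\tau_2)\le\psi(\tau-1)$. After multiplying by $e^\tau$, it suffices to show that
\[
0.95(e^\tau-1)-1.1\tau^2-1.53(\tau-1)_+^2\ge0 .
\]
For $\tau\le1$ this follows from $e^\tau-1\ge\tau+\tau^2/2$. For $x=\tau-2\in[-1,1]$, use $0.95e^\tau\ge7(1+x+x^2/2+x^3/6)$. The left side is then at least $0.12-0.46x+0.87x^2+\frac76x^3$. For $x\ge0$ this is positive, because its quadratic part has no real root. For $x<0$ it is positive because $0.46|x|+0.87x^2\ge\frac76|x|^3$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{ABC} P.~Awasthi, A.~S.~Bandeira, M.~Charikar, R.~Krishnaswamy, S.~Villar and R.~Ward. Relax, no need to round: integrality of clustering formulations. \textit{ITCS}, 2015. arXiv:1408.4045.
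\bibitem{BSS} M.~Bayati, D.~Shah and M.~Sharma. Max-product for maximum weight matching: convergence, correctness, and LP duality. \textit{IEEE Trans. Inform. Theory} 54, 2008.
\bibitem{DM} A.~Del Pia and M.~Ma. $k$-median: exact recovery in the extended stochastic ball model. arXiv:2109.02547.
\bibitem{FD} B.~J.~Frey and D.~Dueck. Clustering by passing messages between data points. \textit{Science} 315, 2007.
\bibitem{FSZ} C.~Furtlehner, M.~Sebag and X.~Zhang. Scaling analysis of affinity propagation. arXiv:0910.1800.
\bibitem{GSW} D.~Gamarnik, D.~Shah and Y.~Wei. Belief propagation for min-cost network flow: convergence and correctness. \textit{Oper. Res.} 60, 2012.
\bibitem{GJ} A.~Globerson and T.~Jaakkola. Fixing max-product: convergent message passing algorithms for MAP LP-relaxations. \textit{NIPS}, 2007.
\bibitem{JV} K.~Jain and V.~V.~Vazirani. Approximation algorithms for metric facility location and $k$-median problems using the primal-dual schema and Lagrangian relaxation. \textit{J. ACM} 48, 2001.
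\bibitem{LFA} N.~Lazic, B.~J.~Frey and P.~Aarabi. Solving the uncapacitated facility location problem using message passing algorithms. \textit{AISTATS}, 2010.
\bibitem{LSW} M.~Leone, Sumedha and M.~Weigt. Clustering by soft-constraint affinity propagation: applications to gene-expression data. arXiv:0705.2646.
\bibitem{MPX} G.~L.~Miller, R.~Peng and S.~C.~Xu. Parallel graph decompositions using random shifts. \textit{SPAA}, 2013.
\bibitem{NW} A.~Nellore and R.~Ward. Recovery guarantees for exemplar-based clustering. arXiv:1309.3256.
\bibitem{SMW} S.~Sanghavi, D.~Malioutov and A.~Willsky. Belief propagation and LP relaxation for weighted matching in general graphs. \textit{IEEE Trans. Inform. Theory} 57, 2011.
\bibitem{Wang} K.~Wang, J.~Zhang, D.~Li, X.~Zhang and T.~Guo. Adaptive affinity propagation clustering. arXiv:0805.1096.
\end{thebibliography}

\end{document}
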